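# Sublinear Time Entrywise ℓ_p Low-Rank Approximation of Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a positive semidefinite (PSD) matrix admits relative-error low-rank approximation in sublinear time in every entrywise $\ell_p$ norm, $1\le p<\infty$. Given an $n\times n$ PSD matrix $A$, our algorithm runs in $\tilde O(n)\cdot 2^{\mathrm{poly}(k/\epsilon)}$ time and returns a rank-$k$ matrix whose $\ell_p$ error is within a factor $1+\epsilon$ of optimal. For fixed $\epsilon$ and $n\ge \mathrm{poly}(k)$ it reads $\tilde O(nk^{\max(1,p/2)})$ entries, which we prove optimal up to logarithmic factors. So the robust $\ell_1$ objective needs essentially as few entries as the Frobenius objective, and the dependence on the rank changes at $p=2$. We also give a $\mathrm{poly}(k\log n)$-approximation in $n\cdot\mathrm{poly}(k\log n)$ time. For $p\ne2$, previous algorithms read the whole matrix.

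## 1 Introduction

The Frobenius norm is the usual measure of error in low-rank approximation, but it is not always the right one. The $\ell_1$ error is less sensitive to outliers, while large powers give better control of individual entries. Write $\|M\|_p^p=\sum_{i,j}|M_{ij}|^p$. In *entrywise $\ell_p$ low-rank approximation* we are given $A\in\mathbb R^{n\times n}$ and want $L$ of rank at most $k$ with

$$\|A-L\|_p\le\alpha\,\|A-L^*\|_p,\tag{1}$$

where $L^*$ minimizes the error among matrices of rank at most $k$.

Polynomial time algorithms achieve $\alpha=\mathrm{poly}(k\log n)$ [SWZ17, CGK+17]. For inputs of small bit complexity, $\alpha=1+\epsilon$ is possible in $n^{\mathrm{poly}(k/\epsilon)}$ time when $p<2$ [BBB+19] or $p$ is even [ABH26]. For $1\le p<2$, time $2^{\mathrm{poly}(k/\epsilon)}+\mathrm{poly}(n)$ suffices if rank $3k$ is allowed [MW21]. All of these algorithms read the entire input. For general matrices one cannot do much better, since a single unread entry may dominate the error.

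### 1.1 Entrywise Approximation of Positive Semidefinite Matrices

Musco and Woodruff [MW17] showed that for PSD $A$ and $p=2$, a $(1+\epsilon)$-approximation needs only $\tilde O(nk/\epsilon^{2.5})$ entries. Bakshi, Chepurko and Woodruff [BCW20] improved this to the nearly optimal $\tilde O(nk/\epsilon)$.

The Frobenius norm is both an entrywise norm and a norm of the spectrum, and these results use the second description. They rest on the fact that $A$ and $A^{1/2}$ have the same optimal subspace. For $p\neq2$, the optimal subspace of $A$ need not be spanned by eigenvectors, and even the exact SVD can lose a factor polynomial in $n$ (Section 1.4). Yet the observation that motivates [MW17], that a large entry forces a large diagonal entry, is purely entrywise. This suggests a question which, to our knowledge, has not been studied:

> Is sublinear time approximation of PSD matrices special to $p=2$? If not, how many entries does each $p$ require?

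The closest result we know for general $p$ is due to Bhattacharjee, Epperly, Musco and Tian [BEMT26]. They sample a column of a PSD matrix in proportion to the $p$th power of its $\ell_p$ norm in $O(n)$ expected time. Their applications to low-rank approximation have additive error and concern $p=2$.

### 1.2 Our Results

Fix $1\le p<\infty$ and let

$$\kappa=k^{\max(1,p/2)}.$$

We achieve (1) with $\alpha=1+\epsilon$ and no increase in rank, reading $\tilde O(n\kappa/\epsilon^{4p}+k\kappa^2/\epsilon^{11p})$ entries in $\tilde O(n)\cdot2^{\mathrm{poly}(k/\epsilon)}$ time (Theorem 14). We make no assumption on coherence or condition number.

Every constant-factor approximation must read $\Omega(n\min(n,\kappa))$ entries, even if its output may have any rank (Theorem 16). Thus, for fixed $\epsilon$ and $n\ge k\kappa$, the query complexity is

$$\tilde\Theta(nk)\ \text{ for }1\le p\le2,\qquad\qquad\tilde\Theta(nk^{p/2})\ \text{ for }2<p<\infty .$$

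For $p=\infty$ the lower bound is exponential in $k$. If the running time must be polynomial in $k$, we obtain a $\mathrm{poly}(k\log n)$-approximation, again in sublinear time (Theorem 8).

| Source | Norm | $\alpha$ | Entries read | Time |
|---|---|---|---|---|
| [BCW20] | $p=2$ | $1+\epsilon$ | $\tilde O(nk/\epsilon)$ | $\tilde O(n)\,\mathrm{poly}(k/\epsilon)$ |
| [SWZ17, CGK+17] | $p\ge1$ | $\mathrm{poly}(k\log n)$ | all | $\mathrm{poly}(n)$ |
| [BBB+19], [ABH26] | $p<2$, even $p$ | $1+\epsilon$ | all | $n^{\mathrm{poly}(k/\epsilon)}$ |
| [MW21], rank $3k$ | $p<2$ | $1+\epsilon$ | all | $2^{\mathrm{poly}(k/\epsilon)}+\mathrm{poly}(n)$ |
| **Theorem 8** | $p\ge1$ | $\mathrm{poly}(k\log n)$ | $\tilde O(n)\,\mathrm{poly}(k)$ | $\tilde O(n)\,\mathrm{poly}(k)$ |
| **Theorem 14** | $p\ge1$ | $1+\epsilon$ | $\tilde O((n+k\kappa)\kappa)\,\mathrm{poly}(1/\epsilon)$ | $\tilde O(n)\,2^{\mathrm{poly}(k/\epsilon)}$ |

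*Table 1: Guarantees on PSD inputs. At $p=2$ we do not improve on [BCW20].*

### 1.3 Algorithm Overview

We use positive semidefiniteness once, to compute a Nyström approximation $N$ and numbers $r_i$ with $|A_{ij}-N_{ij}|\le r_ir_j$. The key estimate is that $\sum_{i,j}(r_ir_j)^p$ is only $O(n)$ times the *optimal cost* $\|A-L^*\|_p^p$. For any rank-$k$ matrix $M$, rejection sampling then draws an entry of $A-M$ in proportion to its $p$th power with $O(n)$ queries. This extends the sampler of [BEMT26] to residuals that need not be PSD or even symmetric.

We use these samples to improve $M$ over $O(\log n)$ rounds. Each round reads $\tilde O(\kappa)$ sampled rows and columns. As in [SWZ17, BBB+19, MW21], we guess a small sketch of an optimal factor and solve regression problems against it. This gives an exponentially long list of candidates, one of which is good.

It remains to identify that candidate. A union bound over the list calls for about $k\kappa$ test samples. At $O(n)$ queries each, these would exceed the optimal bound by a factor $k$. Instead we show that the rows and columns already read define a product distribution covering nearly all of the residual that any low-rank correction can interact with. A sample from this distribution costs one query.

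### 1.4 Some Intuition on the Role of $p$

Let $k=1$ and let $A$ be block diagonal, with an $n\times n$ all-ones block and one further diagonal entry $x$. Take $x=2n$ if $p<2$ and $x=n/2$ if $p>2$. The SVD keeps the wrong block and loses a factor $\Omega(n^{|1-2/p|})$.

Next, hide a $t\times t$ all-ones block in the identity. In the Schatten-$p$ norm the block matters once $t\approx n^{1/p}$, which gives the $\Omega(n^{2-2/p})$ bound of [MW17] for $p>2$. Entrywise, it matters once $t\approx\sqrt n$, whatever $p$ is, and such a block is found with $O(n)$ queries.

Large $p$ instead affects the dependence on $k$. A rank-$k$ matrix can imitate about $k^{p/2}$ disjoint all-ones blocks in $\ell_p$, so an algorithm must learn that many blocks.

### 1.5 Open Questions

We have not optimized the dependence on $\epsilon$, and we do not know whether the additive term $k\kappa^2$ is needed. For general matrices and $1<p<2$, a constant-factor approximation requires $2^{k^{\Omega(1)}}$ time under complexity assumptions [BBB+19]. We do not know whether this remains true for PSD inputs.

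### 1.6 Paper Outline

**Section 2** builds the residual sampler. **Section 3** derives the algorithm whose time is polynomial in $k$. **Section 4** analyzes regression from sampled columns. **Section 5** gives the $(1+\epsilon)$-approximation. **Section 6** proves the lower bound.

## 2 Sampling from the Residual

Throughout, $\mathrm{OPT}=\|A-L^*\|_p^p$. Implicit constants and polynomials may depend on $p$, and $\tilde O$ hides powers of $\log(nk/\epsilon)$. "Rank $k$" means rank at most $k$, and low-rank matrices are stored in factored form. We write $M_{i*}$ and $M_{*j}$ for rows and columns, and $M_k$ for the truncated SVD. Padding with zeros, we assume $n\ge2k$. We count exact real operations, including powers, and treat the SVD as a primitive with its usual cost.

**Fact 1** (Well-Conditioned Bases [DDH+09]). *Given a $d$-dimensional subspace $V\subseteq\mathbb R^n$, in $n\cdot\mathrm{poly}(d,\log n)$ time one can compute a basis $X$ with $\|y\|_2\le\|Xy\|_p\le\mathrm{poly}(d)\|y\|_2$ for all $y$. From it one can draw a rescaled row sampling matrix $\Pi$, with $\mathrm{poly}(d)\log(2/\delta)$ rows in expectation, such that $\mathbb E\|\Pi v\|_p^p\le\|v\|_p^p$ for each $v\in\mathbb R^n$ and, with probability $1-\delta$, $\|\Pi v\|_p\ge\|v\|_p/2$ for all $v\in V$.*

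By Hahn–Banach, any $X$ with $\|Xy\|_p\ge\|y\|_2$ for all $y$ has a left inverse $X^-$ whose rows have dual norm at most 1. For two such matrices $X,Y$ and any $D$, Hölder's inequality gives

$$\max_{i,j}\big|(X^-D(Y^-)^T)_{ij}\big|\le\|D\|_p.\tag{2}$$

**Lemma 2** (Product Bound). *Given $D$ of rank $d$, in $n\cdot\mathrm{poly}(d,\log n)$ time one can find $x,y\in\mathbb R^n_{\ge0}$ with $|D_{ij}|^p\le x_iy_j$ and $\sum_{i,j}x_iy_j\le\mathrm{poly}(d)\|D\|_p^p$.*

*Proof.* Write $D=XY^T$ with $X$ from Fact 1. Set $x_i=\|X_{i*}\|_2^p$ and $y_j=\|Y_{j*}\|_2^p$. Cauchy–Schwarz gives the first bound. Also $\sum_i x_i\le\mathrm{poly}(d)$ and $y_j\le\|D_{*j}\|_p^p$. ∎

Write $A_{ij}=\langle v_i,v_j\rangle$. For $S\subseteq[n]$, let $d_i(S)=A_{ii}-A_{iS}A_{SS}^+A_{Si}$ be the squared distance from $v_i$ to the span of $\{v_j:j\in S\}$. The next lemma bounds these Euclidean quantities by the entrywise optimum. Halving by uniform samples follows [CLM+15, MM17, CGK+17].

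**Lemma 3** (Halving). *Let $I\subseteq[n]$ have size $m>(64k)^{\max(1,p/2)}$, and let $S$ be a uniformly random subset of $I$ of size $64k-1$. With probability at least $3/4$, at least half of the $i\in I$ satisfy $d_i(S)\le2048\,(\mathrm{OPT}/m)^{1/p}$.*

*Proof.* Let $t=64k$ and $\Delta=(\mathrm{OPT}/m)^{1/p}$. Draw $i$ uniformly from $I\setminus S$ and put $T=S\cup\{i\}$. Let $\tau$ be the sum of all but the top $k$ eigenvalues of $A_{TT}$.

For $\lambda>\tau/k$, the matrix $A_{TT}(A_{TT}+\lambda I)^{-1}$ has trace at most $2k$. So all but $4k$ of its diagonal entries are at most $1/2$. For each such index $j$,

$$2\lambda\ge\frac1{((A_{TT}+\lambda I)^{-1})_{jj}}=\min_{x:\,x_j=1}x^T(A_{TT}+\lambda I)x\ge d_j(T\setminus\{j\})+\lambda .$$

Let $\lambda\downarrow\tau/k$. Since $i$ is uniform in $T$, we get $\Pr[d_i(S)>\tau/k]\le1/16$.

By Mirsky's theorem, $\tau$ is at most the nuclear norm of $F_{TT}$, where $F=A-L^*$. Hence

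$$\tau\le\sum_{j\in T}\big(|F_{jj}|+\|F_{j,T\setminus\{j\}}\|_2\big).$$

For uniform $j\in T$, Jensen's inequality gives $\mathbb E|F_{jj}|\le\Delta$. Comparing $\ell_2$ and $\ell_p$ on $t-1$ coordinates gives

$$\mathbb E\|F_{j,T\setminus\{j\}}\|_2^p\le(t-1)^{\max(1,p/2)}\frac{\mathrm{OPT}}{m(m-1)}\le\Delta^p .$$

So $\mathbb E\,\tau/k\le128\Delta$, and $\Pr[\tau/k>2048\Delta]\le1/16$. Therefore $\Pr[d_i(S)>2048\Delta]\le1/8$. Indices in $S$ have $d_j(S)=0$, so Markov's inequality over $S$ completes the proof. ∎

**Lemma 4** (Nyström Envelope). *With $O(n(\kappa+k\log n))$ queries and $n\cdot\mathrm{poly}(k,\log n)$ time, one can compute $N$ of rank $O(\kappa+k\log n)$ and $r\in\mathbb R^n_{\ge0}$ such that $|A_{ij}-N_{ij}|\le r_ir_j$ for all $i,j$ and, with probability $0.999$,*

$$\Big(\sum_ir_i^p\Big)^2=O(n)\cdot\mathrm{OPT}.\tag{3}$$

*Proof.* Start with $I=[n]$. At level $\ell=1,2,\dots$, draw $\ell+5$ independent sets as in Lemma 3. Keep the set $S$ that minimizes the $\lceil|I|/2\rceil$th smallest value of $d_i(S)$ over $i\in I$. Delete from $I$ the $\lceil|I|/2\rceil$ indices with the smallest values. Stop once $I$ is too small for Lemma 3.

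Let $\bar S$ consist of the kept sets and the remaining indices. Put $N=A_{*\bar S}A_{\bar S\bar S}^+A_{\bar S*}$ and $r_i=\sqrt{d_i(\bar S)}$. Then $A-N$ is PSD with diagonal $r_i^2$, which gives the entrywise bound. The trials use $O(\sum_\ell \ell\,2^{-\ell}nk)=O(nk)$ queries, and $N$ uses $n|\bar S|$.

Every level has a successful trial except with probability $\sum_\ell4^{-\ell-5}<0.001$. In that case a level with $|I|=m$ contributes $O(m\sqrt{\mathrm{OPT}/m})=O(\sqrt{m\,\mathrm{OPT}})$ to $\sum_ir_i^p$, and the remaining indices contribute zero. Summing the geometric series proves (3). ∎

From now on we condition on (3).

**Corollary 5** (Starting Point). *$\|A-N_k\|_p^p\le n^{O(1)}\mathrm{OPT}$.*

*Proof.* We have $\|A-N_k\|_F\le\|A-N\|_F+\|N-L^*\|_F\le2\|A-N\|_F+\|A-L^*\|_F$. The norms $\|\cdot\|_F$ and $\|\cdot\|_p$ differ by at most a factor $n$. Apply (3). ∎

If $\mathrm{OPT}=0$, then $r=0$ and $N=N_k$. This is checkable and certifies $A=N_k$. So we assume $\mathrm{OPT}>0$.

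For a residual $E=A-M\ne0$, define the entry distribution and its marginals by

$$\mu_{ij}=|E_{ij}|^p/\|E\|_p^p,\qquad a_i=\sum_j\mu_{ij},\qquad b_j=\sum_i\mu_{ij}.$$

**Lemma 6** (Residual Sampling). *Given $M$ of rank $d$, there is an exact sampler for $\mu$. If $\|E\|_p^p\ge\mathrm{OPT}$, which always holds when $d\le k$, each sample takes $O(n)$ queries and $n\cdot\mathrm{poly}(k,d,\log n)$ time in expectation. At the cost of $O(\epsilon^{-2}\log(2/\delta))$ samples, one can estimate $\|E\|_p^p$ within $1\pm\epsilon$ with probability $1-\delta$.*

*Proof.* Apply Lemma 2 to $D=N-M$. Then

$$|E_{ij}|^p\le h_{ij}:=2^{p-1}(|D_{ij}|^p+r_i^pr_j^p)\le h'_{ij}:=2^{p-1}(x_iy_j+r_i^pr_j^p).$$

Let $\Gamma=\sum h'_{ij}$. A trial draws $(i,j)$ from $h'/\Gamma$, a mixture of two known product distributions. With probability $h_{ij}/h'_{ij}$ it queries $A_{ij}$, and it then accepts with probability $|E_{ij}|^p/h_{ij}$. Accepted pairs have law $\mu$.

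If $\|E\|_p^p\ge\mathrm{OPT}$, then (3) and $D=E-(A-N)$ give $\sum h_{ij}=O(n)\|E\|_p^p$. The expected number of queries per acceptance is thus $\sum h_{ij}/\|E\|_p^p=O(n)$. By Lemma 2, the expected number of trials is larger by a factor $\mathrm{poly}(k,d,\log n)$.

Finally, a trial accepts with probability $\|E\|_p^p/\Gamma$, and $\Gamma$ is known. Counting trials gives the estimate, by a Chernoff bound. ∎

## 3 A First Sublinear Time Algorithm

Lemma 6 lets us run adaptive sampling [DV06] on $A$ itself, rather than on its square root. We analyze it with the maximum volume argument of [CGK+17].

**Lemma 7** (Adaptive Step). *Let $V$ be spanned by the columns of $M$ and by $t$ columns of $A$ drawn independently from $b$. Then*

$$\mathbb E\sum_j\mathrm{dist}_p(A_{*j},V)^p\le(k+1)^{p-1}(t+1)\,\mathrm{OPT}+\frac k{t+1}\|E\|_p^p .$$

*Proof.* Columns with $b_j=0$ lie in $V$. Divide every other column $j$ of $A$, $L^*$ and $E$ by $b_j^{1/p}$. The left side becomes $\mathbb E\,\mathrm{dist}_p(A_{*j_0},V)^p$ for one more independent sample $j_0$.

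From the $t+1$ sampled columns of $L^*$, choose a basis of their span with maximum volume, breaking ties at random. By symmetry it uses the extra sample with probability at most $k/(t+1)$. In that case we bound the distance by the norm of the rescaled column of $E$, which equals the original $\|E\|_p$.

Otherwise, Cramer's rule writes $L^*_{*j_0}$ as a combination of at most $k$ other sampled columns, with coefficients in $[-1,1]$. The distance is then at most the sum of the norms of at most $k+1$ sampled columns of $A-L^*$. Its $p$th power is at most $(k+1)^{p-1}$ times the sum of the $p$th powers over all $t+1$ samples. Each of these has expectation at most $\mathrm{OPT}$. ∎

**Theorem 8** (Polynomial Dependence on the Rank). *Given PSD $A$, in $n\cdot\mathrm{poly}(k,\log n)$ time one can compute $M$ of rank $O(k\log n)$ and $L$ of rank $k$ such that, with probability $99/100$,*

$$\|A-M\|_p\le O(k)\,\|A-L^*\|_p,\qquad\|A-L\|_p\le\mathrm{poly}(k\log n)\,\|A-L^*\|_p .$$

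*Proof.* Start from $M=N_k$ and run $R=O(\log n)$ rounds. In each round, form $V$ as in Lemma 7 with $t=\lceil2\cdot7^pk\rceil$. Draw $\Pi$ from Fact 1 with $\delta=1/(1000R)$, and read $\Pi A$. Replace column $j$ of $M$ by some $v\in V$ minimizing $\|\Pi(A_{*j}-v)\|_p$ within a factor 2.

If $\Pi$ succeeds and $v^*\in V$ is closest to $A_{*j}$, then

$$\|A_{*j}-v\|_p\le\|A_{*j}-v^*\|_p+6\|\Pi(A_{*j}-v^*)\|_p .$$

So the new cost, multiplied by the indicator that $\Pi$ succeeds, has expectation at most $O(k^p)\mathrm{OPT}+\|E\|_p^p/2$. Corollary 5 and Markov's inequality give the bound for $M$ after $R$ rounds, with probability $0.995$.

To bound the time, stop and keep the current $M$ if the sampler exceeds $1000R$ times its expected time bound for the round. Except with probability $0.001$, this happens only when the cost is already below $\mathrm{OPT}$. The other steps are truncated by Markov's inequality.

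Finally, write $M=X\Sigma Y^T$, where $X,Y$ are bases from Fact 1 with $d=O(k\log n)$ columns, and set $L=X\Sigma_kY^T$. The matrix $X^-L^*(Y^-)^T$ has rank $k$, so (2) gives $\|\Sigma-\Sigma_k\|_F\le d\|M-L^*\|_p$. Hence $\|M-L\|_p\le\mathrm{poly}(d)\|M-L^*\|_p$, and the triangle inequality finishes the proof. ∎

## 4 Regression Against an Unknown Factor

In Sections 4 and 5, $\epsilon$ is below a small constant and

$$s=\big\lceil\kappa\,\epsilon^{-4p}\log^3(k/\epsilon)\big\rceil .$$

The letter $u$ denotes a row vector, and $\bar p=\min(p,2)$.

**Fact 9** (Lewis Weights [Lew78, BLM89]). *For $Z\in\mathbb R^{2k\times n}$ with columns $z_j$, there is a distribution $\nu$ on $[n]$, positive wherever $z_j\ne0$, such that every function $f(j)=uz_j/\nu_j^{1/p}$ satisfies $\|f\|_\infty\le\sqrt{2k}\,\|f\|_{L_2(\nu)}$. Here $0/0=0$.*

Note that $\|f\|_{L_p(\nu)}=\|uZ\|_p$. For $p\ge2$ we have $\|f\|_{L_2}\le\|f\|_{L_p}$, and for $p<2$ we have $\|f\|_{L_2}^2\le\|f\|_\infty^{2-p}\|f\|_{L_p}^p$. In both cases

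$$\|f\|_\infty\le(2k)^{1/\bar p}\|uZ\|_p,\qquad\text{so}\qquad|uz_j|^p\le O(\kappa)\,\nu_j\|uZ\|_p^p.\tag{4}$$

We use Dudley's entropy bound and two other standard inequalities [LT91]. Below, the $\sigma_l$ are independent uniform signs.

- *Contraction.* If the $\psi_l$ are $C$-Lipschitz and vanish at 0, then $\mathbb E\sup_x|\sum\sigma_l\psi_l(x_l)|\le2C\,\mathbb E\sup_x|\sum\sigma_lx_l|$ over any bounded set of vectors $x$.
- *Dual Sudakov.* Let $g$ be the standard Gaussian of a Euclidean space and $\|\cdot\|$ any norm on it. A Euclidean ball of radius $R$ is covered by $\exp(O((R\,\mathbb E\|g\|/t)^2))$ balls of radius $t$ in $\|\cdot\|$.

The next lemma is the chaining argument of [BLM89, LT91]. We include the proof because we need signed powers and a bound independent of $n$. Let $\varphi(x)=\mathrm{sign}(x)|x|^p$.

**Lemma 10** (Signed Sampling). *Let $Z,\nu$ be as in Fact 9. Let $b$ be any distribution, and let $G$ be a set on which $b_j>0$ and $\nu_j\le\epsilon^{-p}b_j$. Draw $j_1,\dots,j_s$ independently from $b$. Put $\hat z_l=\mathbf 1[j_l\in G]\,z_{j_l}/b_{j_l}^{1/p}$ and*

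$$\varrho=\mathbb E_\sigma\sup_{\|uZ\|_p\le1}\Big|\frac1s\sum_l\sigma_l\varphi(u\hat z_l)\Big| .$$

*Then $\mathbb E\varrho=O(\epsilon^p)$. Also, with $Z_G$ denoting the columns in $G$,*

$$\mathbb E\sup_{\|uZ\|_p\le1}\Big|\frac1s\sum_l|u\hat z_l|^p-\|uZ_G\|_p^p\Big|=O(\epsilon^p).\tag{5}$$

*Proof.* Fix the sample. Let $\mathcal F$ be the unit ball of $L_p(\nu)$ in the function space of Fact 9. Put $q=2+\ln(2ks)$ and

$$\|f\|_\circ=\max\big(\max_l|f(j_l)|,\ \|f\|_{L_q(\nu)}\big).$$

By (4), $\|f\|_\circ\le T:=(2k)^{1/\bar p}$ on $\mathcal F$.

*Covering numbers.* Let $g$ be the standard Gaussian of the space under the $L_2(\nu)$ inner product. By Fact 9 each $g(j)$ has variance at most $2k$, so $\mathbb E\|g\|_\circ=O(\sqrt{kq})$. We claim that the covering numbers of $\mathcal F$ in $\|\cdot\|_\circ$ satisfy

$$\log\mathcal N(t)=O(kq/t^{\bar p})\qquad(0<t\le T).\tag{6}$$

For $p\ge2$, $\mathcal F$ lies in the unit ball of $L_2(\nu)$, and (6) is dual Sudakov. For $p<2$, let $f$ be a difference of two members of $\mathcal F$ with $\|f\|_\circ\le t$. Splitting according to whether $|f|\le et$,

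$$\|f\|_{L_2(\nu)}^2\le2^p(et)^{2-p}+t^2e^{2-q}=O(t^{2-p}),$$

since $t^p\le2k$. By dual Sudakov, the part of $\mathcal F$ within distance $t$ of one of its members is covered by $\exp(O(kq/t^p))$ balls of radius $t/2$ centered in $\mathcal F$. Starting at $t=T$ and halving repeatedly proves (6).

*Chaining.* We have $\varphi(u\hat z_l)=c_l\varphi(f(j_l))$, where $c_l=\mathbf 1[j_l\in G]\nu_{j_l}/b_{j_l}\le\epsilon^{-p}$. Let $\Lambda=\sup_{\mathcal F}\frac1s\sum_lc_l|f(j_l)|^p$. For $|x|,|y|\le T$, the mean value theorem gives

$$|\varphi(x)-\varphi(y)|^2\le O(\kappa/k)\,(|x|^p+|y|^p)\,|x-y|^{\bar p}.$$

So the process defining $\varrho$ has subgaussian increments of size

$$O\Big(\sqrt{\epsilon^{-p}\kappa\Lambda/(ks)}\Big)\,\|f-f'\|_\circ^{\bar p/2}.$$

Use (6) for $t\ge1$, and the volume bound $\log\mathcal N(t)\le2k\log(3T/t)$ for $t<1$. Then $\int_0^T\sqrt{\log\mathcal N(t)}\,d(t^{\bar p/2})=O(\sqrt{kq}\log2k)$. Dudley's bound and the choice of $s$ give $\varrho=O(\epsilon^p\sqrt\Lambda)$.

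By symmetrization and contraction, the left side of (5) is at most $4\mathbb E\varrho$. In particular $\mathbb E\Lambda\le1+4\mathbb E\varrho$. Hence $\mathbb E\varrho\le O(\epsilon^p)\sqrt{1+4\mathbb E\varrho}$, and both claims follow. ∎

We now regress the rows of $E$ against a matrix $Z$ that the algorithm does not know. Comparing cost differences and treating large responses separately are ideas from active and multiple $\ell_p$ regression [MMWY22, WY24]. There one samples using the Lewis weights of $Z$, whereas we can only sample by the column norms of $E$.

**Lemma 11** (List Regression). *Let $1/2\le\|E\|_p\le1$, $X\in\mathbb R^{n\times k}$, and $1\le\beta\le\mathrm{poly}(k/\epsilon)$. From $X$, $\beta$ and $s$ columns of $E$ drawn independently from $b$, in $n\cdot2^{\mathrm{poly}(k/\epsilon)}$ time one can compute a list of $\exp(O(ks\log(k/\epsilon)))$ matrices in $\mathbb R^{n\times k}$ with the following property.*

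*Fix any $X^*\in\mathbb R^{n\times k}$ and $Z\in\mathbb R^{2k\times n}$ with $\|[X\ X^*]\|_p\le\beta$, $\|Z\|_p\le\beta$ and $\|[X\ X^*]Z\|_p\le3$. With probability $9/10$, some $X'$ in the list satisfies $\|[X\ X']\|_p=O(\beta/\epsilon)$ and*

$$\|E-[X\ X']Z\|_p^p\le\|E-[X\ X^*]Z\|_p^p+O(\epsilon).$$

*Proof.* Let $H$ have $2s+2k$ columns. The first $s$ are the sampled columns, each scaled to have $\ell_p$ norm $s^{-1/p}$, and the rest are zero. Thus $\|H\|_p=1$.

Enumerate the $2k\times(2s+2k)$ matrices $W'$ on a grid of range $\mathrm{poly}(k/\epsilon)$ and spacing $1/\mathrm{poly}(k/\epsilon)$. For each $W'$, add one matrix $X'$ to the list. Its $i$th row minimizes $\|H_{i*}-(X_{i*},X'_{i*})W'\|_p$ within a factor $1+\epsilon$. This is a convex problem of size $\mathrm{poly}(k/\epsilon)$.

For the analysis, divide $E$ and $Z$ by $\|E\|_p$. This leaves $H$ unchanged and alters the bounds on $Z$ by at most a factor 2. So assume $\|E\|_p=1$.

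*The right guess.* Let $\nu$ be the distribution of Fact 9 for $Z$. Let $G=\{j:b_j>\epsilon^p\nu_j\}$, and let $J$ be its complement. Let $E^\circ$ be $E$ with the columns in $J$ set to zero. Since $b(J)\le\epsilon^p$, we have $\|E-E^\circ\|_p\le\epsilon$.

Let $W_1=s^{-1/p}[\hat z_1\cdots\hat z_s]$, as in Lemma 10. Apply that lemma a second time, with the distribution $\nu$ and the set $J\cap\mathrm{supp}\,\nu$, and fix a good outcome. This gives a $2k\times s$ matrix $W_2$ with

$$\|uW_2\|_p^p=\|uZ_J\|_p^p\pm O(\epsilon)\|uZ\|_p^p\quad\text{for all }u.$$

Put $\gamma=\epsilon/\beta$ and $W=[W_1\ W_2\ \gamma I]$. By (4), the entries of $W$ are $O(k\beta/\epsilon)$. Define

$$\Phi(u)=\|uZ\|_p^p+\gamma^p\|u\|_p^p,\qquad F_i(u)=\|E^\circ_{i*}-uZ\|_p^p+\gamma^p\|u\|_p^p,\qquad\hat F_i(u)=\|H_{i*}-uW\|_p^p .$$

Some grid point $W'$ satisfies $\|u(W-W')\|_p\le\epsilon\gamma\|u\|_p\le\epsilon\hat F_i(u)^{1/p}$ for all $u$ and $i$. Let $\hat u_i$ be the rows of the corresponding $[X\ X']$, and let $u_i^*$ be the rows of $[X\ X^*]$. Then

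$$\hat F_i(\hat u_i)\le(1+O(\epsilon))\hat F_i(u_i^*).\tag{7}$$

*Localization.* By (5), with probability $0.95$ we have $\|uW\|_p^p=(1\pm O(\epsilon))\Phi(u)$ for all $u$. On this event, (7) and the triangle inequality bound each of $\hat F_i(u_i^*)$, $\Phi(u_i^*)$ and $\Phi(\hat u_i)$ by

$$R_i:=C\big(\|H_{i*}\|_p^p+\Phi(u_i^*)\big),$$

for a constant $C$. Note that $\sum_iR_i=O(1)$ for *every* sample, because $\|H\|_p=1$.

Let $h(y,x)=|y-x|^p-|y|^p$ and $y_{il}=E_{ij_l}/b_{j_l}^{1/p}$. Define

$$\xi_i=\sup_{\|uZ\|_p^p\le R_i}\Big|\frac1s\sum_lh(y_{il},u\hat z_l)-\sum_{j\in G}h(E_{ij},uz_j)\Big| .$$

When $\Phi(u)\le R_i$, the quantities $\hat F_i(u)-\hat F_i(0)$ and $F_i(u)-F_i(0)$ differ by at most $\xi_i+O(\epsilon)R_i$. With (7), this gives

$$F_i(\hat u_i)\le F_i(u_i^*)+2\xi_i+O(\epsilon)R_i.\tag{8}$$

*The deviations.* For fixed $u$, the second sum in $\xi_i$ is the expectation of the empirical average. Introduce an independent copy of the sample, with radii $R_i'$, and enlarge the constraint to $\|uZ\|_p^p\le R_i+R_i'$. This constraint is unchanged when corresponding elements of the two samples are swapped. So symmetrization applies, and

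$$\mathbb E\xi_i\le2\,\mathbb E\sup_{\|uZ\|_p^p\le R_i+R_i'}\Big|\frac1s\sum_l\sigma_lh(y_{il},u\hat z_l)\Big| .$$

Let $\bar x$ be $x$ clipped to $[-\epsilon|y|,\epsilon|y|]$. Then $|h(y,\bar x)|=O(\epsilon)|y|^p$. The remainder $h(y,x)-h(y,\bar x)$ vanishes for $|x|\le\epsilon|y|$. Elsewhere its derivative in $x$ has magnitude at most $(2/\epsilon)^{p-1}\varphi'(x)$. It is therefore an $O(\epsilon^{1-p})$-Lipschitz function of $\varphi(x)$. Contraction, conditional on both samples, gives

$$\mathbb E\xi_i\le\mathbb E\big[O(\epsilon)\|H_{i*}\|_p^p+O(\epsilon^{1-p})(R_i+R_i')\varrho\big].$$

Summing over $i$ and using Lemma 10 yields $\mathbb E\sum_i\xi_i=O(\epsilon)$. So $\sum_i\xi_i=O(\epsilon)$ with probability $0.95$.

Summing (8) now gives

$$\|E^\circ-[X\ X']Z\|_p^p+\gamma^p\|[X\ X']\|_p^p\le\|E^\circ-[X\ X^*]Z\|_p^p+O(\epsilon).$$

The right side is $O(1)$, which bounds $\|[X\ X']\|_p$. Replacing $E^\circ$ by $E$ changes both costs by $O(\epsilon)$. ∎

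## 5 Full Algorithm

In the next two lemmas, $M$ has rank $k$ and $E=A-M$ is scaled so that $1/2\le\|E\|_p\le1$. We have read $s$ columns drawn from $b$ and $s$ rows drawn from $a$, all independently.

The matrix $M$ may be arbitrarily large compared with $E$, so we cannot put $L^*$ on a grid. We parametrize the correction $L^*-M$ instead, in a way that keeps the total rank at most $k$.

**Lemma 12** (Candidates). *With no further queries and in $\tilde O(n)\cdot2^{\mathrm{poly}(k/\epsilon)}$ time, one can list $\exp(O(ks\log(k/\epsilon)))$ matrices of rank $k$ so that, with probability $4/5$, one of them satisfies $\|A-L\|_p^p\le\mathrm{OPT}+O(\epsilon)$.*

*Proof.* Write $M=X\Sigma Y^T$, where $X,Y\in\mathbb R^{n\times k}$ are bases as in Fact 1. Let $\bar\Sigma$ be the $2k\times2k$ matrix $\Sigma\oplus0$.

Take a $2k$-dimensional space containing the columns of $X$ and $L^*$. By John's theorem it has a Euclidean norm with $|v|\le\|v\|_p\le\sqrt{2k}\,|v|$. In that norm, let $X^*$ be an orthonormal basis of the orthogonal complement of the span of $X$. Then

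$$\|[X\ X^*]y\|_p\ge\|y\|_2/\sqrt{2k}\quad\text{for all }y,\qquad\|[X\ X^*]\|_p\le\mathrm{poly}(k).$$

Define $Y^*$ likewise. There is then a matrix $C$ with

$$L^*=[X\ X^*](\bar\Sigma+C)[Y\ Y^*]^T,\qquad\mathrm{rank}(\bar\Sigma+C)\le k .$$

Since $\mathrm{OPT}\le\|E\|_p^p$, we have $\|L^*-M\|_p\le2$. By (2), the entries of $C$ are at most $4k$ in magnitude.

For each $C_0$ on a grid of range $4k$ and spacing $\epsilon/\mathrm{poly}(k)$, put $\tilde C=(\bar\Sigma+C_0)_k-\bar\Sigma$. Optimality of the truncated SVD gives $\|\tilde C-C_0\|_F\le\|C-C_0\|_F$. So one choice of $\tilde C$ satisfies $\|[X\ X^*](\tilde C-C)[Y\ Y^*]^T\|_p\le\epsilon$.

Use Lemma 11 to form a list of matrices $X'$ from $(E,X)$, and a list of matrices $Y'$ from $(E^T,Y)$. For every triple $(\tilde C,X',Y')$, output

$$L=[X\ X'](\bar\Sigma+\tilde C)[Y\ Y']^T=M+[X\ X']\,\tilde C\,[Y\ Y']^T .$$

Every such matrix has rank at most $k$.

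Fix the good $\tilde C$. Lemma 11 with $Z=\tilde C[Y\ Y^*]^T$ lets us replace $X^*$ by some $X'$ at additional cost $O(\epsilon)$. Now condition on the sampled columns. The matrix $Z=\tilde C^T[X\ X']^T$ is fixed and has norm $\mathrm{poly}(k/\epsilon)$. The sampled rows are independent of it, so a second application, with a larger $\beta$, replaces $Y^*$ by some $Y'$. ∎

**Lemma 13** (Selection). *Let $\mathcal L$ be a list of rank-$k$ matrices, which may depend on the sampled rows and columns. There is a procedure using $O(\kappa\,\epsilon^{-6p-1}\log(2|\mathcal L|))$ further queries and $n\cdot\mathrm{poly}(k/\epsilon,\log n,|\mathcal L|)$ time with the following guarantee, which fails with probability at most $1/10$. If $\min_{L\in\mathcal L}\|A-L\|_p\le2$, it returns a member of $\mathcal L$ minimizing $\|A-L\|_p^p$ up to an additive $O(\epsilon)$.*

*Proof.* For a candidate $L$, let $D=L-M$ and $g(x,y)=|x-y|^p-|x|^p-|y|^p$. Then

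$$\|A-L\|_p^p=\|E\|_p^p+\|D\|_p^p+\sum_{i,j}g(E_{ij},D_{ij}).\tag{9}$$

The first term is the same for all candidates. The second needs no queries: importance sampling from Lemma 2 estimates it within $1\pm\epsilon$ for all candidates, with probability $0.99$. Discard those whose estimated $\|D\|_p$ exceeds 4. The best candidate survives, and all survivors have $\|D\|_p\le5$. It remains to estimate the last term of (9) within $O(\epsilon)$.

*Only comparable entries interact.* We have $|g(x,y)|=O(\min(|x|,|y|)\max(|x|,|y|)^{p-1})$. Call $(i,j)$ *matched* if $E_{ij}\ne0$ and $\epsilon\le|D_{ij}/E_{ij}|\le1/\epsilon$. The unmatched entries contribute $O(\epsilon)$ in total. A matched entry contributes $O(\epsilon^{1-p})\mu_{ij}$. So, with $\theta=\epsilon^p$, we may ignore any set of matched entries of $\mu$-mass $O(\theta)$.

*Most matched entries are light.* Since $D$ has rank $2k$, (4) gives a distribution $\nu$ with $|D_{ij}|^p\le O(\kappa)\nu_j\|D_{i*}\|_p^p$. The columns with $b_j<\theta\nu_j$ and the rows with $a_i<\theta\|D_{i*}\|_p^p$ have total $\mu$-mass $O(\theta)$. Every matched entry outside them satisfies

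$$\mu_{ij}\le2^p|D_{ij}|^p/\theta\le K\,a_ib_j,\qquad K=O(\kappa/\theta^3).$$

Call any entry with $\mu_{ij}\le Ka_ib_j$ *light*. This notion does not depend on the candidate.

*The samples cover the light entries.* Let $\hat a_i=\frac1s\sum_l\mu_{ij_l}/b_{j_l}$, where $j_1,\dots,j_s$ are the sampled columns. This is a probability vector, and it can be computed from those columns. Define $\hat b$ from the sampled rows in the same way.

Let $a_i^\circ$ be the mass of the light entries in row $i$. The light part of $\hat a_i$ is an average of $s$ independent variables in $[0,Ka_i]$ with mean $a_i^\circ$. Chebyshev's inequality gives

$$a_i^\circ\cdot\Pr[\hat a_i<a_i^\circ/2]\le4Ka_i/s .$$

The rows with $a_i^\circ\le\theta a_i$ carry light mass at most $\theta$. So the rows with $\hat a_i<\theta a_i/2$ carry expected light mass at most $\theta+4K/s=O(\theta)$. The same holds for columns. Hence, with probability $0.95$, all but $O(\theta)$ of the light mass lies in

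$$\Omega=\{(i,j):|E_{ij}|^p\le4K\theta^{-2}\,\hat a_i\hat b_j\}.$$

On this one event, for every surviving candidate, restricting the sum in (9) to matched entries of $\Omega$ changes it by $O(\epsilon)$.

*Estimation.* Draw $(i,j)$ from $\hat a\otimes\hat b$ and query $A_{ij}$. Then

$$\frac{g(E_{ij},D_{ij})}{\hat a_i\hat b_j}\cdot\mathbf 1[(i,j)\text{ is matched and lies in }\Omega]$$

is an unbiased estimate of the restricted sum. Its magnitude is $O(\kappa\epsilon^{1-6p})$ and its expected magnitude is $O(1)$, so its variance is also $O(\kappa\epsilon^{1-6p})$. Use the same fresh samples for all candidates. By Bernstein's inequality and a union bound, the stated number of samples makes every estimate accurate to $\epsilon$, with probability $0.99$. Return the candidate with the smallest estimate of (9). ∎

**Theorem 14** (Sublinear Time $\ell_p$ Low-Rank Approximation). *Fix $1\le p<\infty$. Given PSD $A\in\mathbb R^{n\times n}$, $k\ge1$ and $\epsilon\in(0,1)$, one can compute a rank-$k$ matrix $L$, in factored form, such that with probability $99/100$,*

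$$\|A-L\|_p\le(1+\epsilon)\min_{\mathrm{rank}(L')\le k}\|A-L'\|_p .$$

*The algorithm reads $\tilde O(n\kappa/\epsilon^{4p}+k\kappa^2/\epsilon^{11p})$ entries, where $\kappa=k^{\max(1,p/2)}$, and runs in $\tilde O(n)\cdot2^{\mathrm{poly}(k/\epsilon)}$ time.*

*Proof.* Run Lemma 4, set $M=N_k$, and store an estimate $c$ of $\|A-M\|_p^p$ from Lemma 6. Repeat the following $O(\log n)$ times.

1. Use $c$ to scale $E=A-M$ so that $1/2\le\|E\|_p\le1$.
2. Draw $s$ columns and $s$ rows using Lemma 6, and read them.
3. Form the list of Lemma 12, select $L$ from it using Lemma 13, and undo the scaling.
4. Estimate $\|A-L\|_p^p$ using Lemma 6. If the estimate is below $c$, replace $M$ by $L$ and $c$ by the estimate.

Return the final $M$.

Take $\delta=1/\Theta(\log n)$ in Lemma 6, so that all estimates are within $1\pm\epsilon$ with probability $0.999$. Given any history in which $c$ is accurate, Step 3 achieves $\|A-L\|_p^p\le\mathrm{OPT}+O(\epsilon)c$ with probability at least $0.7$. The value $c$ never increases, and such a round brings it down to at most $(1+\epsilon)\mathrm{OPT}+C\epsilon c$, for a constant $C$.

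We may assume $C\epsilon\le1/2$. By Corollary 5, after $t$ successful rounds,

$$c\le\big(1+O(\epsilon)+(C\epsilon)^tn^{O(1)}\big)\mathrm{OPT}.$$

So $t=O(\log n)$ suffices. A Chernoff bound provides that many successful rounds with probability $0.999$. Rescaling $\epsilon$ by a constant gives the guarantee.

In expectation, Step 2 uses $O(ns)$ queries and Step 4 uses $\tilde O(n/\epsilon^2)$. Step 3 uses $\tilde O(\kappa\epsilon^{-6p-1}\cdot ks)\le\tilde O(k\kappa^2/\epsilon^{11p})$. The time bound follows from Lemmas 4, 6, 12 and 13. Aborting at 1000 times either expected bound makes both bounds worst case. The total failure probability, including that of (3), is below $1/100$. ∎

## 6 Lower Bounds

Draw labels $z_1,\dots,z_n$ independently and uniformly from $[m]$, and let $A_{ij}=\mathbf 1[z_i=z_j]$. This matrix is PSD. Recovering a clustering exactly from such entries is known to require $\Omega(nm)$ queries (see [MS17]). We need a version that allows errors.

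**Lemma 15** (Approximate Cluster Recovery). *Let $6720\le m\le n/8$. An algorithm making at most $nm/200$ queries outputs a binary matrix $\hat A$ that differs from $A$ in at most $n^2/(16m)$ entries with probability at most $0.3$.*

*Proof.* We may assume that the algorithm is deterministic and does not query the diagonal. Reveal the label of $i$ as soon as $i$ has been in a query with answer 1, or in at least $m/2$ queries.

Condition on the transcript at any time, and on all labels except that of an unrevealed index $i$. Then $z_i$ is uniform on a set of more than $m/2$ values. So for unrevealed $i$ and any $j\ne i$,

$$\Pr[A_{ij}=1\mid\text{transcript}]\le2/m.\tag{10}$$

After $Q\le nm/200$ queries, the expected number of revealed indices is at most $4Q/m+4Q/m\le n/25$. Let $U$ be the final set of unrevealed indices. Each of the following fails with probability at most $0.1$.

1. $|U|\ge n/2$. By Cauchy–Schwarz, $A$ then has at least $n^2/(4m)-n\ge n^2/(8m)$ off-diagonal ones in $U\times U$.
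2. $A$ has at most $20n^2/m$ ones. Indeed, their expected number is at most $2n^2/m$.
3. If $\hat A$ has at most $21n^2/m$ ones, it shares fewer than $n^2/(16m)$ off-diagonal ones with $A$ in $U\times U$. Indeed, by (10) the conditional expectation of this count is at most $42n^2/m^2$.

Suppose that all three hold and that $\hat A$ is accurate. By the second, $\hat A$ has at most $21n^2/m$ ones. By the first and third, it misses more than $n^2/(16m)$ ones of $A$, a contradiction. ∎

The exponent $p/2$ comes from nearly orthogonal vectors, as it does in lower bounds for active regression [MMWY22].

**Theorem 16** (Query Lower Bound). *Let $\alpha\ge1$. Suppose that on every binary PSD matrix an algorithm outputs, with probability $2/3$, a matrix $L$ of any rank satisfying (1). For fixed $1\le p<\infty$, it must read*

$$\Omega\big(n\cdot\min(n,\ k+k^{p/2}/\alpha^p)\big)$$

*entries in the worst case. For $p=\infty$, it must read $\Omega(n\cdot\min(n,e^{k/(40\alpha^2)}))$ entries.*

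*Proof.* Consider the matrices of Lemma 15. If $m\le k$, then $\mathrm{OPT}=0$. For general $m$, draw $w_1,\dots,w_m$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. The rank-$k$ matrix with entries $\langle w_{z_i},w_{z_j}\rangle$ agrees with $A$ whenever $z_i=z_j$. By Khintchine's inequality, each other entry has $p$th absolute moment $O(k^{-p/2})$. So every labeling has

$$\mathrm{OPT}=O(n^2k^{-p/2}).$$

Round a successful output at $1/2$. The result differs from $A$ in at most $(2\alpha)^p\,\mathrm{OPT}$ entries. For a small constant $c>0$, this is at most $n^2/(16m)$ when

$$m=\big\lfloor\min\big(n/8,\ \max(k,\ ck^{p/2}/\alpha^p)\big)\big\rfloor .$$

If $m\ge6720$, Lemma 15 gives the bound. Otherwise the claim is only $\Omega(n)$. This follows from the diagonal matrix with a single 1 in a random position, which must be recovered exactly.

For $p=\infty$, take $m=\lfloor\min(n/8,e^{k/(40\alpha^2)})\rfloor$. By Hoeffding's inequality and a union bound, there is a choice of $w_1,\dots,w_m$ whose pairwise inner products are all below $1/(3\alpha)$ in magnitude. Rounding a successful output then recovers $A$ exactly, and we conclude as before. ∎
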